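# Hierarchical Low Rank on Two Trees Induces Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent tree model with $k$ hidden states has hierarchical rank $k$ on its tree. We ask on which other trees a probability tensor can have this rank, and what it means when there is more than one. If all pairwise marginals have rank at least $k$, we show that: (*i*) all such trees are described by one canonical tree; (*ii*) at each node of that tree where there is a choice, the tensor is given by multiplication in a $k$-dimensional associative algebra.

We then show that nonnegativity turns these algebras into hidden variables. Suppose a distribution on $d$ variables has hierarchical rank $k$ on two binary trees with no common nontrivial split, and that every pair of variables has $k$-th canonical correlation at least $\gamma$. If $\gamma d\ge 12$, its tensor rank is exactly $k$. It is also within total variation distance $10\cdot 2^{-\gamma d/151}$ of a mixture of $k$ product distributions. The threshold and the exponent are optimal up to absolute constants, and neither depends on $k$ or on the alphabets. For two arbitrary binary trees, we obtain a corresponding approximation by a latent tree model on their common splits.

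## 1. Introduction

Spectral algorithms estimate a latent tree model without recovering its hidden variables (Hsu et al., 2009; Parikh et al., 2011). Song et al. (2013) identified the space in which they work. It is the class $\mathcal H(\mathcal T,k)$ of tensors whose matricizations along the edges of a tree $\mathcal T$ have rank at most $k$. When the pairwise marginals have rank $k$, such a tensor can be assembled from marginals of triples, with the pairwise marginals serving as *linkers*.

In that framework the tree is fixed, and the implication runs from hidden variables to low rank. The converse is false, however many variables are observed and however well conditioned the linkers are (§5). Describing the actual model requires further equations and inequalities (Allman et al., 2014). This paper asks what happens when the decomposition is exact on a second tree as well.

The first contribution is a description of all trees on which a given tensor has hierarchical rank $k$ (§3). The linkers force the minimal rank matricizations to fit together into one canonical tree. Each node of degree at least four carries an algebra. The branches at that node can be regrouped freely if the algebra is commutative, and only along a cyclic order if it is not.

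The second contribution is a converse to the passage from hidden variables to low rank (§4). If a distribution has hierarchical rank $k$ on two binary trees, then it lies within total variation distance
$$10\sum_v 2^{-\gamma_v d_v/151}$$
of a $k$-state latent tree model on the tree of their common splits. Here $d_v$ is the degree of node $v$ and $\gamma_v$ is the strength of the linkers there. For example, suppose the decomposition is exact along the chain $X_1,\dots,X_d$, and remains exact when $X_1$ is moved to the other end. For fixed linker strength, a single $k$-state variable then makes all the observations conditionally independent, up to an error exponentially small in $d$.

The third contribution is a set of examples showing that the second tree and the linker condition are both needed, and that the dependence on $\gamma d$ is of the right order (§5).

## 2. Background

**Trees and splits.** We consider random variables $X_1,\dots,X_d$ on finite alphabets, with joint probability tensor $\mathcal P$. Values of probability zero are deleted from each alphabet. A tree has leaves $[d]$ and internal nodes of degree at least three. It is *binary* if all these degrees equal three. Removing an internal node $v$ divides the leaves into $d_v$ *branches*. Removing an edge gives a *split*, which we identify with either of its sides. A split is *trivial* if one side is a single leaf. Two sets $I,J$ *cross* if $I\cap J$, $I\setminus J$, $J\setminus I$ and $(I\cup J)^c$ are all nonempty.

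We use the following standard facts (Semple & Steel, 2003).

- A family of splits containing the trivial ones comes from a tree, which is then unique, if and only if no two of its members cross. Binary trees correspond to the maximal such families.
- A split that is absent from a tree $\mathcal S$ and crosses no split of $\mathcal S$ is a union of branches at one node of $\mathcal S$. Such splits at different nodes do not cross.
- The binary trees that *refine* $\mathcal S$, meaning that they contain all its splits, are obtained by choosing at each node a binary tree whose leaves are the branches there.

The *consensus* of two trees is the tree formed by their common splits.

**Hierarchical rank.** For disjoint $I,J\subset[d]$, let $P_{I;J}$ be the joint probability table of $X_I$ and $X_J$. We write $\mathcal P\in\mathcal H(\mathcal T,k)$, and say that $\mathcal P$ has hierarchical rank $k$ on $\mathcal T$, if $\operatorname{rank}P_{I;I^c}\le k$ for every split $I$ of $\mathcal T$, including the trivial ones (Grasedyck, 2010; Song et al., 2013).

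A $k$-state *latent tree model* on $\mathcal S$ is the leaf distribution of a Markov process on $\mathcal S$ with $k$ states at each internal node. It has hierarchical rank $k$ on every binary refinement of $\mathcal S$. When $\mathcal S$ is a star, it is a mixture of $k$ product distributions. We write $\mathrm{TV}$ for half the $\ell_1$ distance.

**Linkers.** Let $L^2(X_I)$ be the space of functions of $X_I$, with inner product $\mathbb E[fg]$. Let $\gamma(I,J)$ be the $k$-th singular value of the pairing $\mathbb E[fg]$ between $L^2(X_I)$ and $L^2(X_J)$. This is the $k$-th canonical correlation, counting the trivial one as the first. It lies between $\sigma_k(P_{I;J})$ and $1$, and it cannot decrease when $I$ or $J$ grows. Put $\gamma=\min_{i\ne j}\gamma(\{i\},\{j\})$. Our linker condition is

**(L)** $\gamma>0$, that is, every pairwise marginal has rank at least $k$.

This is the condition under which Song et al. (2013, §4.1) may choose their linker variables arbitrarily. Under (L), every $P_{I;J}$ has rank at least $k$. We call a nonempty proper subset $I$ *tight* if $\operatorname{rank}P_{I;I^c}=k$. We will sometimes *merge* each branch at a node into a single variable. This preserves (L).

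## 3. Structure of the Minimal Rank Matricizations

We will show that (*i*) tight sets that cross one another arrange themselves around a circle, and (*ii*) such a circle determines an algebra. Condition (L) is assumed throughout this section.

### 3.1. Crossing Matricizations

**Lemma 1** *(a) Let $I$ be tight, $j\notin I$ and $f\in L^2(X_I)$. If $f\perp L^2(X_j)$, then $f\perp L^2(X_{I^c})$.*

*(b) If $I$ and $J$ are tight, $I\cap J\neq\emptyset$ and $I\cup J\ne[d]$, then $I\cap J$ and $I\cup J$ are tight.*

**Proof** (a) The left kernel of $P_{I;I^c}$ has codimension $k$. It is contained in the left kernel of $P_{I;\{j\}}$, which has codimension at least $k$. Hence they are equal.

(b) Pick $j\notin I\cup J$, and let $f\in L^2(X_{I\cap J})$ be orthogonal to $L^2(X_j)$. For every $g\in L^2(X_{J\setminus I})$, part (a) applied to $I$ gives $fg\perp L^2(X_j)$. Part (a) applied to $J$ then gives $fg\perp L^2(X_{J^c})$. Thus $f$ is orthogonal to all functions of the variables outside $I\cap J$, and
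$$\operatorname{rank}P_{I\cap J;(I\cap J)^c}=\operatorname{rank}P_{I\cap J;\{j\}}\le\operatorname{rank}P_{I;I^c}=k.$$
The claim for $I\cup J$ follows by taking complements. ■

An *arc* of a cyclic order is a nonempty proper set of consecutive elements. The next lemma is a standard consequence of closure under crossing (cf. Cunningham & Edmonds, 1980). We include its short proof.

**Lemma 2** *Suppose a nontrivial tight set exists, and each one is crossed by a tight set. Then $[d]$ has a cyclic order in which every arc is tight.*

**Proof** Call a cyclically ordered partition $V_1,\dots,V_\ell$ with $\ell\ge4$ *good* if the union of any two adjacent parts is tight. By Lemma 1(b), each part is then tight, and so is each proper union of consecutive parts. Two crossing tight sets give a good partition with four parts. Take a good partition with $\ell$ maximal. It suffices to show that all its parts are singletons.

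Suppose $|V_1|\ge2$, and let a tight set $J$ cross $V_1$. Put $V'=V_1\cap J$ and $V''=V_1\setminus J$. Since $V_1^c$ does not lie on one side of $J$, the set $J$ separates some point of $V_2$ from some point of $V_3\cup\dots\cup V_\ell$. Replacing $J$ by its complement if necessary, assume it contains the former point.

By Lemma 1(b), $J\cap(V_1\cup V_2)$ is tight. So is its union with $V_2$, which is $V'\cup V_2$. Intersecting the complement of this set with $V_\ell\cup V_1$ shows that $V_\ell\cup V''$ is tight. Thus $V'',V',V_2,\dots,V_\ell$ is good, contradicting maximality. ■

### 3.2. Crossing Matricizations Induce an Algebra

**Theorem 3** *Let $d\ge4$, and let every arc of the cyclic order $1,\dots,d$ be tight. Then there exist*

- *a real associative algebra $\mathcal A$ of dimension $k$ with a unit,*
- *a linear functional $\phi$ on $\mathcal A$ for which the form $\phi(ab)$ is nondegenerate, and*
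- *surjective linear maps $e_i:L^2(X_i)\to\mathcal A$ with $e_i(1)=1$,*

*such that*
$$\mathbb E[f_1(X_1)\cdots f_d(X_d)]=\phi\big(e_1(f_1)\cdots e_d(f_d)\big).\tag{1}$$
*In any such representation, if $\mathcal A$ is commutative then every split is tight. Otherwise only the arcs are tight.*

**Proof** For a function $f$ of $X_1,\dots,X_{d-1}$, write $[f]=\mathbb E[f\mid X_d]$. Let $\mathcal A$ be the range of this map. It has dimension $k$ because $\{d\}$ is tight. For $i<d$, let $e_i$ be the restriction of the map to $L^2(X_i)$. It is onto by (L).

Fix $1\le s\le d-2$. For a function $f$ of $X_1,\dots,X_s$ and a function $g$ of $X_{s+1},\dots,X_{d-1}$, define
$$[f]\cdot[g]=[fg].$$
Both index sets are tight, so by Lemma 1(a) the right side vanishes whenever $[f]=0$ or $[g]=0$. The product is therefore well defined. It does not depend on $s$, since we may always take $f\in L^2(X_1)$ and $g\in L^2(X_{d-1})$. Its unit is $[1]$. For $f_i\in L^2(X_i)$, both bracketings of $[f_1]\cdot[f_2]\cdot[f_3]$ equal $[f_1f_2f_3]$, so it is associative.

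Put $\phi([f])=\mathbb E[f]$. Since $\phi([f_1]\cdot[f_2])=\mathbb E[f_1f_2]$, condition (L) makes the form nondegenerate. We can therefore define $e_d(g)$ by requiring $\phi([f]\cdot e_d(g))=\mathbb E[fg]$ for all $f$. This map sends $1$ to $1$. It is onto because every linear functional on $\mathcal A\subset L^2(X_d)$ is the inner product with some $g$. This proves (1).

Given (1), the pairing across an arc factors through $\mathcal A$ and has rank at most $k$. If $\mathcal A$ is commutative, the same holds for every split.

Conversely, let $I$ be tight and not an arc. After complementing if necessary, there are $p<q<r<s$ with $p,r\in I$ and $q,s\notin I$. Given $a\in\mathcal A$, choose $f_p,f_r$ with $e_p(f_p)=e_r(f_r)=a$. By (1), $f_p-f_r$ is orthogonal to $L^2(X_s)$. By Lemma 1(a), it is orthogonal to every product $f_qf_s$. Hence $\phi(abc)=\phi(bac)$ for all $b,c$, and so $ab=ba$. ■

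### 3.3. All Trees of Hierarchical Rank $k$

**Theorem 4** *Suppose $\mathcal P$ has hierarchical rank $k$ on some binary tree. Then there is a tree $\mathcal S$, with each node of degree at least four marked as free or cyclic and with a cyclic order on the branches at each cyclic node, such that the following holds. A binary tree $\mathcal T$ satisfies $\mathcal P\in\mathcal H(\mathcal T,k)$ if and only if it refines $\mathcal S$ and uses only arcs at the cyclic nodes. The number of such trees is*
$$\prod_{v\text{ cyclic}}\frac1{d_v-1}\binom{2d_v-4}{d_v-2}\ \prod_{v\text{ free}}(2d_v-5)!!.$$
*At each marked node, the merged distribution has the form (1).*

**Proof** Let $\mathcal S$ be the tree formed by the tight splits that cross no tight split. If all splits of a binary tree are tight, then by maximality it contains every split of $\mathcal S$.

Merge the branches at a node $v$ with $d_v\ge4$. The given binary tree refines $\mathcal S$, so the merged distribution has a nontrivial tight set. No such set is a split of $\mathcal S$, so each is crossed by a tight set $J$. Since $J$ crosses no split of $\mathcal S$, it is a union of branches at some node, and that node must be $v$. Thus Lemma 2 and Theorem 3 apply to the merged distribution.

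Mark $v$ free if its algebra is commutative, and cyclic otherwise. Theorem 3 gives the stated description. At a free node, all $(2d_v-5)!!$ binary trees are allowed. At a cyclic node, the allowed trees are the duals of the triangulations of a $d_v$-gon. ■

**Corollary 5** *Let $d\ge4$, and let $\mathcal P$ have hierarchical rank $k$ on two binary trees with no common nontrivial split. Then $\mathcal P$ has the form (1), after reordering the variables. If no cyclic order makes the splits of both trees arcs, then every matricization of $\mathcal P$ has rank $k$.*

**Proof** Both trees refine $\mathcal S$, so $\mathcal S$ is a star. In the second case its node cannot be cyclic. ■

**Cunningham & Edmonds (1980)** developed the theory behind tree descriptions of this kind, and the marked tree is a PC-tree in the sense of Hsu & McConnell (2003). Cheremushkin (1988) proved an analogous decomposition for $n$-ary quasigroups, with groups in place of algebras. Lemma 1 is what makes this theory apply to matricization ranks. Cohen (2026) proves uniqueness of the tree of a tensor network under a gap assumption that excludes competing splits. Theorem 4 determines, under (L), what those splits can be.

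**Bläser & Lysikov (2016); Jelisiejew et al. (2022); Bernardi et al. (2026)** use multiplication tensors of algebras to study border rank and cactus rank. Building a multiplication from a rank that does not increase is also the idea of the flat extension theorem (Curto & Fialkow, 1996). Theorem 3 adapts this idea to a tensor without symmetry, where the algebra need not commute.

## 4. Hidden Variables from Rank Conditions

Every pair $(\mathcal A,\phi)$ as in Theorem 3 with $\phi(1)=1$ arises from a strictly positive distribution (§5). We now show that when $\gamma d$ is large, only the algebra of functions of a $k$-state variable can occur.

### 4.1. Exact Rank $k$ Decomposition

**Theorem 6** *Let $\mathcal P$ be a distribution of the form (1) with $\gamma d\ge12$. Then $\mathcal A\cong\mathbb R^k$ with coordinatewise multiplication, and*
$$\mathcal P=\sum_{h=1}^k\pi_h\;p_{1,h}\otimes\cdots\otimes p_{d,h},\tag{2}$$
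*where the $\pi_h$ are positive and sum to one, and each real vector $p_{i,h}$ sums to one. In particular, $\mathcal P$ has tensor rank $k$.*

**Proof** We first show that $\phi(a^2)>0$ for every $a\ne0$.

Let $F_i:\mathcal A\to L^2(X_i)$ be the right inverse of $e_i$ with range $(\ker e_i)^\perp$. In a basis of $\mathcal A$, let $G_i\succ0$ be the Gram matrix of $F_i$. Let $B$ be the matrix of $\phi(ab)$, and put $W=B^{-1}$. By (1),
$$\mathbb E[F_ia\cdot F_jb]=a^\top Bb\qquad(i<j).$$
The pairing between $L^2(X_i)$ and $L^2(X_j)$ vanishes on $\ker e_i$ and on $\ker e_j$. Its nonzero singular values are therefore those of $G_i^{-1/2}BG_j^{-1/2}$. This gives, for $i<j$, three equivalent inequalities:
$$\|G_j^{1/2}WG_i^{1/2}\|\le\gamma^{-1},\qquad WG_iW^\top\preceq\gamma^{-2}G_j^{-1},\qquad W^\top G_jW\preceq\gamma^{-2}G_i^{-1}.\tag{3}$$

Let $m=\lfloor d/2\rfloor\ge6$. Let $G'$ and $G''$ be the averages of $G_i$ over the first $m$ and the last $m$ indices. Choose the basis so that $G''=\mathrm{Id}$. Average the second form of (3) over $i$, pass to the third form, and average over $j$. Returning to the second form, we obtain
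$$WG'W^\top\preceq\gamma^{-2}\,\mathrm{Id}.\tag{4}$$

Next we use that Gram matrices are positive semidefinite. Write $B_\pm=(B\pm B^\top)/2$, and similarly $W_\pm$. Number either of the two groups $1,\dots,m$, and let $G\in\{G',G''\}$ be its average. For $|\omega|=1$, the Hermitian Gram matrix of $\sum_j\omega^jF_j$ is
$$mG+sB+\bar sB^\top,\qquad s=\sum_{j<l}\omega^{\,l-j}.$$
For $\omega=1$ we have $s=m(m-1)/2$. For $\omega=e^{\pm2\pi\mathrm i/m}$ we have $s=\frac m2\big(-1\pm\mathrm i\cot\frac\pi m\big)$. Hence
$$G+(m-1)B_+\succeq0,\qquad G-B_+\pm\mathrm i\cot(\pi/m)B_-\succeq0.$$
Put $\alpha=1/(m-1)$ and $\beta=\alpha m\tan(\pi/m)\le\sqrt{12}\,\alpha$. It follows that
$$B_+\succeq-\alpha G,\qquad\pm\mathrm iB_-\preceq\beta G.$$
Apply these bounds directly with $G=G''$. Apply them also with $G=G'$, using (4) and the identities $W_\pm=\pm WB_\pm W^\top$. We get
$$B_+\succeq-\alpha\,\mathrm{Id},\qquad\|B_-\|\le\beta,\qquad W_+\succeq-\alpha\gamma^{-2}\,\mathrm{Id},\qquad\|W_-\|\le\beta\gamma^{-2}.$$

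Adding $WB=\mathrm{Id}$ and $W^\top B^\top=\mathrm{Id}$ gives $W_+B_++W_-B_-=\mathrm{Id}$. If $B_+$ were not positive definite, it would have a unit eigenvector $x$ with eigenvalue $\lambda\in[-\alpha,0]$. Then
$$1=\lambda\,x^\top W_+x+x^\top W_-B_-x\le\frac{\alpha^2+\beta^2}{\gamma^2}\le\frac{13}{(m-1)^2\gamma^2}.$$
This is impossible, since $(m-1)\gamma\ge(d-3)\gamma/2\ge4.5$. Thus $\phi(a^2)>0$ for $a\ne0$.

In particular, $\mathcal A$ has no nonzero nilpotent element. By the theorems of Wedderburn and Frobenius, it is a product of copies of $\mathbb R$, $\mathbb C$ and the quaternions. A factor other than $\mathbb R$, with unit $u$, contains an element $a$ with $a^2=-u^2$, which contradicts positivity. So $\mathcal A\cong\mathbb R^k$, and $\phi(a)=\sum_h\pi_ha_h$ with $\pi_h>0$.

Writing $e_i(f)_h=\sum_xp_{i,h}(x)f(x)$ turns (1) into (2). The normalizations follow from $e_i(1)=1$ and $\phi(1)=1$. The tensor rank is at least $k$ by (L). ■

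### 4.2. Mixtures of Product Distributions

The vectors in (2) may still have negative entries. Since $\mathcal P$ is nonnegative, a component can be negative only where other components cover it. We therefore bound the overlap between components.

Keep the hypotheses of Theorem 6, and write $p_{I,h}=\bigotimes_{i\in I}p_{i,h}$. Call a set of at least $150/\gamma$ indices a *block*.

**Lemma 7** *Let $I,J,K$ be disjoint blocks, and let $\mu,\nu\in\mathbb R^k$ be nonnegative with disjoint supports. Then*
$$\sum_x\Big(\sum_h\mu_h|p_{I,h}(x)|\Big)^{1/2}\Big(\sum_h\nu_h|p_{I,h}(x)|\Big)^{1/2}\le\tfrac12\sqrt{\|\mu\|_1\|\nu\|_1}.\tag{5}$$

**Proof** Use a basis that is orthonormal for $\phi(ab)$. Then $B=W=\mathrm{Id}$, and (3) holds for all $i\ne j$. The Gram matrix of $F_j-F_l$ shows that $G_j+G_l\succeq2\,\mathrm{Id}$. Averaging $G_j\preceq\gamma^{-2}G_i^{-1}$ over two indices other than $i$ therefore gives $\|G_i\|\le\gamma^{-2}$.

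Let $m=|I|$. The matrix $\sum_{i\in I}G_i$ has the same norm as the block matrix $(G_i^{1/2}G_j^{1/2})_{i,j\in I}$. By (3), this norm is at most $\gamma^{-2}+m\gamma^{-1}$. So the Gram matrix of $F_I=\frac1m\sum_{i\in I}F_i$ satisfies
$$\frac1{m^2}\sum_{i\in I}G_i+\Big(1-\frac1m\Big)\mathrm{Id}\preceq(1+\eta)\,\mathrm{Id},\qquad\eta=\frac1{150}+\frac1{150^2}.$$
The same holds for $F_J$ and $F_K$. Put $\theta=\sqrt{\eta(1+\eta)}$, and note that $\theta<1/12$.

By homogeneity, we may take $\mu$ and $\nu$ to be probability vectors. Define unit vectors $a,b\in\mathcal A$ by $a_h=\sqrt{\mu_h/\pi_h}$ and $b_h=\sqrt{\nu_h/\pi_h}$. Set $Y_I=F_Ia$ and $Z_I=F_Ib$, and likewise for $J$ and $K$. Then
$$\mathbb EY_I^2\le1+\eta,\qquad\mathbb E[Y_IY_J]=1,\qquad\mathbb E(Y_I-Y_J)^2\le2\eta,$$
and the same holds for the other pairs of blocks and for $Z$. By (2), every function $g$ of $X_I$ satisfies
$$\mathbb E[gY_JY_K]=\sum_h\mu_h\sum_xp_{I,h}(x)g(x),\qquad\mathbb E[gY_JZ_K]=0.\tag{6}$$
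We use (6) in three ways.

First, apply it with $\mu$ concentrated at one state $h$ and $g=\operatorname{sign}p_{I,h}$. This gives $\|p_{I,h}\|_1\le1+\eta$. Hence, for general $\mu$,
$$u:=\sum_h\mu_h|p_{I,h}|=\sum_h\mu_hp_{I,h}+w,\qquad w\ge0,\quad\|w\|_1\le\eta.$$

Second, take $g=\operatorname{sign}(Y_IZ_I)$. By Cauchy–Schwarz,
$$\mathbb E|Y_IZ_I|=\mathbb E\big[g(Y_I-Y_J)Z_I+gY_J(Z_I-Z_K)\big]\le2\sqrt2\,\theta.$$

Third, put $N=(Y_J+Y_K)/2-Y_I$. Then $\mathbb EN^2\le3\eta/2$ and $Y_JY_K\le(Y_I+N)^2$. Taking $g=\mathbf 1\{X_I=x\}$ gives $\sqrt{u(x)}\le y(x)+r(x)$, where
$$y(x)=\sqrt{\mathbb E[gY_I^2]},\qquad r(x)=\sqrt{\mathbb E[gN^2]+w(x)}.$$
Here $\|y\|_2^2\le1+\eta$ and $\|r\|_2^2\le5\eta/2$.

Define $u',y',r'$ in the same way from $\nu$ and $Z$. Since $Y_I$ and $Z_I$ are functions of $X_I$, we have $\langle y,y'\rangle=\mathbb E|Y_IZ_I|$. The left side of (5) is therefore at most
$$\langle y,y'\rangle+\|y\|_2\|r'\|_2+\|r\|_2\|\sqrt{u'}\|_2\le(2\sqrt2+\sqrt{10})\,\theta<\tfrac12.\qquad■$$

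**Theorem 8** *Let $\mathcal P$ be a distribution of the form (1) with $\gamma d>453$, and put $\varepsilon=2^{-\gamma d/151}$. Let $\mathcal Q$ be the mixture obtained from (2) by replacing each $p_{i,h}$ with $q_{i,h}=|p_{i,h}|/\|p_{i,h}\|_1$. Then $\mathrm{TV}(\mathcal P,\mathcal Q)\le4\varepsilon$. Moreover, under $\mathcal Q$ the hidden state can be guessed from any $d-1$ of the variables with error probability at most $2\varepsilon$.*

**Proof** Let $U\subset[d]$ with $|U|\ge d-1$, and let $m=\lceil150/\gamma\rceil\le151/\gamma$. Partition $U$ into $t$ blocks, where
$$t=\lfloor|U|/m\rfloor\ge d/m-1\ge\gamma d/151-1>2.$$

Inequality (5) holds with $U$ in place of $I$ and $2^{-t}$ in place of $\frac12$. To see this, fix the values $x'$ outside one block $I$ and apply Lemma 7 with the weights $\mu_h|p_{U\setminus I,h}(x')|$ and $\nu_h|p_{U\setminus I,h}(x')|$. These still have disjoint supports. This removes one block and gains a factor $\frac12$, and we repeat. (This is the usual product argument for Hellinger affinities of convex hulls; see Le Cam, 1986.)

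For a value $x$ of $X_U$, put $z_h=\pi_h|p_{U,h}(x)|$, $z_C=\sum_{h\in C}z_h$ and $z=z_{[k]}$. For a uniformly random subset $C\subset[k]$,
$$\tfrac14z\,(z-\max_hz_h)\le\tfrac14\Big(z^2-\sum_hz_h^2\Big)=\mathbb E_C[z_Cz_{C^c}]\le\tfrac12z\;\mathbb E_C\sqrt{z_Cz_{C^c}}.$$
Thus $z-\max_hz_h\le2\,\mathbb E_C\sqrt{z_Cz_{C^c}}$. Sum over $x$, and apply the iterated inequality with $\mu$ and $\nu$ the restrictions of $\pi$ to $C$ and $C^c$. Since $\|\mu\|_1\|\nu\|_1\le\frac14$, we obtain
$$\sum_x\big(z-\max_hz_h\big)\le2^{-t}\le2\varepsilon.\tag{7}$$

We have $q_{i,h}\le|p_{i,h}|$, because $\|p_{i,h}\|_1\ge1$. Hence the rule that guesses a state maximizing $z_h$ has error probability at most the left side of (7).

Now take $U=[d]$. At each $x$, the terms $\pi_hp_{U,h}(x)$ have a nonnegative sum. So the total size of the negative terms is at most that of the positive terms. One of these two totals omits a largest $z_h$, and therefore the negative total is at most $z-\max_hz_h$. If $n_h$ denotes the negative mass of $p_{U,h}$, then (7) gives $\sum_h\pi_hn_h\le2\varepsilon$.

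Taking absolute values moves $p_{U,h}$ by $2n_h$ in $\ell_1$. Normalizing moves it by another $2n_h$ and produces $\bigotimes_iq_{i,h}$. Hence $\mathrm{TV}(\mathcal P,\mathcal Q)\le2\sum_h\pi_hn_h\le4\varepsilon$. ■

### 4.3. Latent Tree Models

We can now treat any two binary trees. Only the linkers between branches at a common node need to be well conditioned.

**Theorem 9** *Let $\mathcal P\in\mathcal H(\mathcal T_1,k)\cap\mathcal H(\mathcal T_2,k)$ be a probability distribution, where $\mathcal T_1$ and $\mathcal T_2$ are binary trees with consensus $\mathcal S$. For an internal node $v$ of $\mathcal S$, let $\gamma_v\ge\gamma$ be the minimum of $\gamma(I,J)$ over distinct branches $I,J$ at $v$. Then there is a $k$-state latent tree model $\mathcal Q$ on $\mathcal S$ with*
$$\mathrm{TV}(\mathcal P,\mathcal Q)\le10\sum_v2^{-\gamma_vd_v/151}.$$

**Proof** Put $\varepsilon_v=2^{-\gamma_vd_v/151}$. We may assume $\gamma_vd_v>453$ for every $v$, since otherwise the bound exceeds one.

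Merge the branches at $v$. The two binary trees that $\mathcal T_1$ and $\mathcal T_2$ place at $v$ have no common nontrivial split. By Corollary 5 and Theorem 8, $\mathcal P$ is within $4\varepsilon_v$ of a distribution $\mathcal Q_v$ under which the branches are independent given a $k$-state variable.

Root $\mathcal S$ at an internal node. Define a Markov kernel $M_v$ on leaf configurations in two steps:

1. Guess a state $H_v$ from the branches below $v$ by the rule of Theorem 8, extended arbitrarily to values of probability zero.
2. Redraw these branches independently from their conditional distributions under $\mathcal Q_v$ given the state $H_v$. Leave the other variables unchanged.

Redrawing with the true hidden state would preserve $\mathcal Q_v$. So $M_v$ moves $\mathcal Q_v$ by at most the error probability $2\varepsilon_v$. Markov kernels contract total variation, and therefore
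$$\mathrm{TV}(M_v\mathcal P,\mathcal P)\le4\varepsilon_v+2\varepsilon_v+4\varepsilon_v=10\varepsilon_v.$$

Start with a sample from $\mathcal P$ and apply all the kernels, parents before children. Let $\mathcal Q$ be the law of the result. By contraction and the triangle inequality, $\mathrm{TV}(\mathcal P,\mathcal Q)\le10\sum_v\varepsilon_v$.

In this procedure, the branches below $v$ are redrawn independently, with laws depending only on $H_v$. For each child $c$ of $v$, the state $H_c$, or the final value $X_c$ if $c$ is a leaf, is a function of its own redrawn branch. Thus the states and the final leaf values form a Markov process on $\mathcal S$. ■

**Allman et al. (2014)** describe the nonsingular $k$-state model on a binary tree exactly. Their conditions include commutation relations, a condition ensuring diagonalizability, and positivity of certain quadratic forms. For mixtures with $k=2$, Allman et al. (2015) use matricization ranks together with supermodularity inequalities. For mixtures with $\gamma d\ge12$, Theorem 6 shows that commutation, diagonalizability and positivity of the weights all follow from the ranks of $3d-6$ matricizations. Theorem 8 shows that the remaining inequalities matter only at an exponentially small scale. Such a conclusion cannot come from ranks alone: even for symmetric tensors of large order, matricizations of rank $k$ do not imply border rank $k$ (Buczyńska & Buczyński, 2014).

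**Ryll-Nardzewski (1957); Diaconis & Freedman (1980)** obtain hidden variables from symmetry, and averaging over blocks is a standard device in proofs of de Finetti's theorem. The finite theorem of Diaconis & Freedman approximates a small marginal of an exchangeable distribution, with polynomially small error. Our theorems replace symmetry by rank and linker conditions. They approximate the whole distribution, with $k$ components and exponentially small error.

## 5. Examples and Lower Bounds

**Every algebra occurs.** Let $\phi(1)=1$ and let $\phi(ab)$ be nondegenerate. Choose a basis $u_1,\dots,u_k$ of $\mathcal A$ that sums to $1$, and replace each $u_x$ by $(1-\delta)/k+\delta u_x$. For $\delta>0$ this is again a basis that sums to $1$. For small $\delta$, the tensor $P(x)=\phi(u_{x_1}\cdots u_{x_d})$ is close to uniform. It is thus a strictly positive distribution with invertible pairwise marginals.

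Taking the $2\times2$ matrices with $\phi=\frac12\operatorname{tr}$ gives a distribution with hierarchical rank $4$ on exactly $\frac1{d-1}\binom{2d-4}{d-2}$ binary trees. So cyclic nodes do occur in Theorem 4.

**The threshold has the right order.** Let $\mathcal P$ be uniform on the $d$ unit vectors in $\{0,1\}^d$, with $d$ divisible by three. Every matricization has rank two, and $\gamma=1/(d-1)$. Divide the variables into three equal groups and take the maximum in each. The three resulting bits have pairwise covariances $-1/9$.

This operation preserves the form (2). With $k=2$, that form gives covariances $\pi_1\pi_2\delta_i\delta_j$, where $\delta_i$ is the difference of the two component means. At least one of the three is nonnegative. So (2) fails although $\gamma d>1$, and the constant $12$ cannot be replaced by $1$. A covariance of bits changes by at most three times the total variation distance. Hence $\mathcal P$ is at distance at least $1/27$ from every mixture of two products.

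**One tree is not enough.** Take the three bits just described and make $d/3$ copies of each. Then $\gamma=1/2$, and the distribution has hierarchical rank two on any binary tree having the three groups as splits. In a two-state latent tree model, any three leaves form a mixture of two products. So the distance to every such model, on any tree, is at least $1/27$ for all $d$.

**The linker condition is needed.** The uniform distribution on strings of even parity has rank two across every split, but $\gamma=0$. Taking parities within three groups reduces it to the case $d=3$. That distribution is not a mixture of two products, because a product distribution supported on even strings is a point mass. By compactness, the distance to mixtures of two products is bounded below independently of $d$.

**The exponent has the right order.** Let $0<t\le\frac12$ and $d=2s+1$, with $s$ large enough that $a=(1-t)^s\le\frac14$. Define
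$$\mathcal P=\tfrac12\,(1+a^2,\,-a^2)\otimes(1,0)^{\otimes2s}+\tfrac12\,(0,1)\otimes(1-t,\,t)^{\otimes2s}.$$
The one negative entry of the first term is cancelled by the second term. So $\mathcal P$ is a distribution of rank two across every split. Any two of the last $2s$ variables have correlation $t/(2-t)$, and the correlations with $X_1$ are at least $\sqrt{t/2}\ge t$. Thus $\gamma=t/(2-t)$ and $a^2\ge4^{-td}\ge2^{-4\gamma d}$.

Divide the last $2s$ variables into two halves and take the maximum in each. The nonzero probabilities become
$$P(000)=\tfrac{1+a^2}2,\qquad P(101)=P(110)=\tfrac{a(1-a)}2,\qquad P(111)=\tfrac{(1-a)^2}2.$$
Suppose a distribution $Q'+Q''$, with both terms nonnegative and of rank at most one, is within distance $\delta\le a^2/10$. One term, say $Q'$, has $Q'(000)\ge0.24$. Then
$$Q'(101)=\frac{Q'(100)\,Q'(001)}{Q'(000)}\le\frac{\delta^2}{0.24}\le\delta,$$
and likewise $Q'(110)\le\delta$. Hence $Q''(101)$ and $Q''(110)$ are at least $3a/8-2\delta>0.3a$. But their product equals $Q''(100)Q''(111)\le\delta/2\le0.05a^2$, a contradiction.

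The distance from $\mathcal P$ to mixtures of two products is therefore at least $\frac1{10}2^{-4\gamma d}$. This matches Theorem 8 up to the constants.

## 6. Conclusions

We studied probability tensors that have the same hierarchical rank on more than one tree. When the linkers have full rank, all such trees come from one canonical tree, and every choice among them is explained by an associative algebra. At a node whose degree exceeds a constant multiple of the inverse linker strength, nonnegativity forces that algebra to be $\mathbb R^k$. The node is then a $k$-state hidden variable, up to an error that decays exponentially at the optimal order.

Our results assume exact ranks, and the constants are not optimized. It remains open whether similar conclusions hold, with polynomial loss, when the matricizations are only approximately of rank $k$.
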